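# FROM AMPLIFIED ERRORS TO UNIQUE TRAJECTORIES: THE MULTI-GRADIENT FLOW IS WELL POSED FOR ANALYTIC OBJECTIVES, BUT NOT FOR ALL SMOOTH ONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conflict-avoidant dynamic weighting in multi-objective learning (MOL) follows the multi-gradient descent (MGDA) flow, which decides the trade-off that is learned. Because gradient errors also perturb the weights, the vector field of this flow is only $1/2$-Hölder. Uniqueness of its trajectories has been an open question. It was therefore also unknown whether a zeroth-order method approaches the first-order solution as its smoothing constant $v$ tends to zero. We answer both questions for unconstrained problems in $\mathbb R^d$.

For any finite number of real-analytic objectives, with no convexity or rank condition, trajectories are unique in both time directions and piecewise analytic. They are Hölder-stable on bounded time intervals, with an instance-dependent exponent. When the per-sample gradients are also uniformly Lipschitz and locally bounded, the stochastic zeroth-order algorithm SZMOD therefore tracks the population flow at a polynomial rate on such intervals.

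Two constructions show the limits of this result. In every odd dimension $d\ge3$, there are two well-conditioned quadratics and an initial point for which forward coordinate differences move the limit of the flow by at least $c\,v^{(3/5)^{(d-1)/2}}$. There are also two $C^\infty$ strongly convex objectives on the plane for which uniqueness fails on an open set of initial points, and for which the zeroth-order bias from a suitable initial point does not vanish as $v\to0$.

## 1 INTRODUCTION

Multi-objective learning seeks one model that serves $M$ criteria,

$$\min_{x\in\mathbb R^d}F(x):=[f_1(x),\dots,f_M(x)].\tag{1}$$

Problem (1) usually has a continuum of Pareto optimal solutions, so every algorithm also selects a trade-off. MGDA (Fliege & Svaiter, 2000; Désidéri, 2012) makes this selection by moving along the conflict-avoidant (CA) direction, which improves all objectives at once. MoCo (Fernando et al., 2023) and MoDo (Chen et al., 2024) track this direction with stochastic gradients.

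For black-box objectives, Anonymous (n.d.) proposed SZMOD, which replaces gradients by coordinate differences. That work observes that estimation errors enter twice, through the gradients and through the weights, and bounds their effect on Pareto stationarity and on the distance to the CA direction. Such bounds show that the algorithm approaches *some* stationary trade-off. They do not show that it approaches the one that exact gradients would select.

This leads to a basic question about the MGDA flow. Attouch & Goudou (2014) and Attouch et al. (2015) proved existence and convergence of its trajectories for convex objectives, and left uniqueness open. As far as we know, uniqueness has been available only under nondegeneracy conditions that make the field locally Lipschitz. Huang & Chen (2026) handle degeneracy algorithmically, by testing for regularity and switching to a fallback update. There are two obstacles.

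- **Error amplification:** The CA direction is $1/2$-Hölder and no better (Svaiter, 2018). An error $e$ in the gradients can become $\sqrt e$ in the update, which then feeds back into the gradients. Grönwall's inequality does not apply.
- **Switching of active objectives:** The support of the weights might change infinitely often in finite time, near points where the gradients become affinely dependent.

We overcome both obstacles for real-analytic objectives (Theorem 1). This class contains the empirical risks of least squares, logistic regression, and networks with analytic activations and losses. We deduce that the model selected by SZMOD is consistent under sampling, stochastic and zeroth-order errors together (Theorem 2). We then show that the stability exponent can be exponentially small in the dimension (Theorem 3), and that $C^\infty$ smoothness with strong convexity does not give uniqueness (Theorem 4).

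The closest precedent lies in impact mechanics, where uniqueness fails for $C^\infty$ data (Schatzman, 1978) and holds for analytic data (Percivale, 1985; Ballard, 2000). From that literature we borrow the use of flat oscillating functions, and the plan of constructing an analytic solution and comparing all others with it. Those uniqueness theorems concern second-order dynamics with independent constraint gradients, whereas dependence of the gradients is the central difficulty here. Our comparison rests on an action functional, which we estimate by curve selection in the tradition of Łojasiewicz (1965).

## 2 PRELIMINARIES

This section defines the CA direction, its zeroth-order estimate, and the two flows that we compare.

### 2.1 NOTATION

A datum $z$ gives objectives $F_z=[f_{z,1},\dots,f_{z,M}]$. Their average over a sample $S$ of size $n$ is $F_S$, and the population objective is $\mathbb E_{z\sim\mathcal D}F_z$. Unless specified, $F$ may be either. The matrix $\nabla F(x)\in\mathbb R^{d\times M}$ has columns $\nabla f_m(x)$, and $\Delta^M$ is the probability simplex. Norms are Euclidean, and $a_\pm=\max\{\pm a,0\}$. Positive constants $c,C$ may depend on the instance, including $d$ and $M$, and may change between lines.

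### 2.2 THE CA DIRECTION

For a matrix $G$ with columns $g_m$, let $s[G]$ be the point of least norm in $\operatorname{conv}\{g_m\}$. It is the unique point $s$ of this hull with

$$\langle g_m,s\rangle\ge\|s\|^2\quad\text{for all }m.\tag{2}$$

By duality,

$$\min_{p}\Big\{\tfrac12\|p\|^2+\max_m\langle g_m,p\rangle\Big\}=-\tfrac12\|s[G]\|^2,\quad\text{attained at }p=-s[G].\tag{3}$$

Applying (2) to two matrices and adding gives the known Hölder bound

$$\|s[G]-s[\tilde G]\|^2\le\big(\|s[G]\|+\|s[\tilde G]\|\big)\max_m\|g_m-\tilde g_m\|.\tag{4}$$

Write $s(x)=s[\nabla F(x)]$. The CA direction is $-s(x)$, and $x$ is Pareto stationary when $s(x)=0$. For strongly convex objectives this is equivalent to Pareto optimality.

### 2.3 ZEROTH-ORDER GRADIENT ESTIMATION

With smoothing constant $v>0$ and coordinate vectors $e_j$, the forward-difference estimate is

$$\hat\nabla f(x)=\sum_{j=1}^d\frac{f(x+ve_j)-f(x)}{v}\,e_j .$$

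If $\nabla f$ is $L$-Lipschitz, its error is at most $Lv\sqrt d/2$.

### 2.4 PROBLEM SETUP

The *MGDA flow* and the *zeroth-order flow* are

$$x'=-s(x),\tag{5}$$

$$x'=-s[\hat\nabla F(x)].\tag{6}$$

A trajectory is a $C^1$ solution. Both fields are continuous by (4), so trajectories exist locally. They exist for all time when the gradients are globally Lipschitz. We will use the following standard fact.

**Proposition 1.** *If every $f_m$ is $C^1$ and $\mu$-strongly convex, every trajectory of (5) on $[0,\infty)$ converges to a Pareto optimal point, and $\|x(t')-x(t)\|\le 2\|s(x(t))\|/\mu$ for $t'\ge t$.*

*Proof.* By (2), $\frac d{dt}f_m(x)\le-\|s(x)\|^2$. Hence all objectives decrease and $\liminf\|s(x(t))\|=0$. Write $s(x(t))=\nabla F(x(t))\lambda$ and $h=x(t')-x(t)$. Strong convexity of $\sum\lambda_mf_m$ gives $0\ge\langle s(x(t)),h\rangle+\mu\|h\|^2/2$. This proves the bound, and convergence to a zero of $s$ follows. ∎

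## 3 THE STOCHASTIC ALGORITHM AND ITS SMALL-STEP LIMIT

We recall SZMOD and relate it to the two flows.

**Algorithm 1** (SZMOD with coordinate differences; Anonymous, n.d.)

**Input:** sample $S$, model $x_0$, weights $\lambda_0\in\Delta^M$, step sizes $\alpha,\gamma$, smoothing constant $v$. For $k=0,1,\dots$:

1. Draw $z_1,z_2,z_3$ independently and uniformly from $S$.
2. Set $\lambda_{k+1}=\Pi_{\Delta^M}\big(\lambda_k-\gamma\hat\nabla F_{z_1}(x_k)^\top\hat\nabla F_{z_2}(x_k)\lambda_k\big)$, where $\Pi_{\Delta^M}$ is Euclidean projection.
3. Set $x_{k+1}=x_k-\alpha\hat\nabla F_{z_3}(x_k)\lambda_{k+1}$.

**Assumption 1.** *Every $\nabla f_{z,m}$ is $L$-Lipschitz, and $\sup_{z,m}\|\nabla f_{z,m}(0)\|<\infty$.*

Fix $x_0$ and a horizon $T$, and let $0<\alpha\le\gamma\le1$ and $0<v\le1$. The estimates grow at most linearly in $\|x\|$. So all iterates with $k\le T/\alpha$ lie in a ball $\mathcal B$ that does not depend on $S,\alpha,\gamma,v$.

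**Lemma 1** (Tracking). *Suppose Assumption 1 holds. Let $G$ be a Lipschitz matrix field whose columns are within $\varepsilon$ of those of $\hat\nabla F_S$ on $\mathcal B$. Then, given $S$,*

$$\nu:=\max_{k\le T/\alpha}\Big\|x_k-x_0+\alpha\sum_{j<k}s[G(x_j)]\Big\|\quad\text{satisfies}\quad\mathbb E\nu\le C\big(\sqrt{\alpha/\gamma}+\gamma+\varepsilon\big)^{1/2}.$$

**Remark 1.** Lemma 1 is essentially the CA-distance bound of Chen et al. (2024) and Anonymous (n.d.). Take $G=\hat\nabla F_S$, fix $v$, and let $\gamma$ and $\alpha/\gamma$ tend to zero. By Arzelà–Ascoli, the interpolated iterates approach the set of trajectories of (6) in probability. Thus (6) is the small-step limit of SZMOD in its conflict-avoidant regime.

## 4 UNIQUENESS AND STABILITY OF THE MGDA FLOW

Lemma 1 says that the iterates nearly satisfy the differential equation. We now show that, for analytic objectives, this forces them to be near its solution.

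**Assumption 2.** *Every $f_m$ is real analytic on $\mathbb R^d$.*

### 4.1 AN ANALYTIC TRAJECTORY

**Lemma 2.** *Suppose Assumption 2 holds. Fix $x_0$ and put $\varphi_m=f_m-f_m(x_0)$. There are maps $x(t),\lambda(t)$, analytic near $t=0$ with $x(0)=x_0$, and a set $J$ of indices, such that for all small $t\ge0$:*

- *$\lambda(t)\in\Delta^M$ is supported on $J$;*
- *$\varphi_m(x(t))=\max_j\varphi_j(x(t))$ for every $m\in J$;*
- *$x'(t)=-\nabla F(x(t))\lambda(t)=-s(x(t))$.*

For a short time, this trajectory is thus a subgradient flow of the Chebyshev scalarization $\max_m\varphi_m$.

### 4.2 THE MAIN THEOREM

**Theorem 1** (Well-posedness). *Suppose Assumption 2 holds, and let $x:[0,T]\to\mathbb R^d$ be a trajectory of (5).*

*(a) A trajectory that agrees with $x$ at one time agrees with it throughout their common interval.*

*(b) $[0,T]$ splits into finitely many closed intervals, on each of which $x$ is analytic.*

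*(c) For every $B$ there are $C,\theta>0$, depending on $F,x,T,B$, with the following property. If $y:[0,T]\to\mathbb R^d$ is $B$-Lipschitz and*

$$\|y(0)-x(0)\|+\int_0^T\|y'+s(y)\|\,dt\le e\le1,$$

*then $\max_{t\le T}\|y(t)-x(t)\|\le Ce^\theta$.*

Under Assumptions 1 and 2, part (c) and (4) show that every trajectory of (6) from $x(0)$ stays within $Cv^{\theta/2}$ of $x$ on $[0,T]$.

**Remark 2.** It is essential that the columns are gradients. On the plane with coordinates $(y,w)$, take the affine fields $g_1=(0,-1)$ and $g_2=(-w,4y-1)$. By (2), the least-norm point is $g_1$ when $y\le0$, and is $g_2$ when $4y-16y^2\ge w^2$. The integral curve of $-g_1$ from the origin is $(0,t)$, and that of $-g_2$ is $(t^2/2,t)+O(t^3)$. Both solve the least-norm equation for small $t\geq 0$.

**Remark 3.** The Gaussian two-point estimator is unbiased for the gradient of the Gaussian smoothing of $f_m$ (Nesterov & Spokoiny, 2017). Under Assumption 1 alone, that smoothing is analytic. So for every fixed $v>0$, the flow built from the means of these estimates has unique trajectories, even when the first-order flow does not.

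## 5 GENERALIZATION OF THE SELECTED TRADE-OFF

We next compare SZMOD, run on a finite sample, with the exact population flow.

**Theorem 2** (Consistency of SZMOD). *Suppose Assumption 1 holds and the population objective satisfies Assumption 2. Let $x(t)$ be its MGDA trajectory from $x_0$, and let $S\sim\mathcal D^n$. For every $T$ there are $C,\theta>0$ such that, for all $n$, $0<\alpha\le\gamma\le1$ and $0<v\le1$,*

$$\mathbb E\max_{k\le T/\alpha}\|x_k-x(k\alpha)\|\le C\Big(\frac\alpha\gamma+\gamma+v+\frac1n\Big)^\theta .$$

**Corollary 1** (The strongly convex case). *Suppose in addition that the population objectives are strongly convex. Then $x_\infty=\lim_t x(t)$ is a Pareto optimal point that depends continuously on $x_0$. Moreover,*

$$\lim_{T\to\infty}\ \limsup_{\alpha/\gamma,\ \gamma,\ v,\ 1/n\to0}\ \mathbb E\|x_{\lfloor T/\alpha\rfloor}-x_\infty\|=0.$$

**Remark 4.** The $O(n^{-1/2})$ strongly convex generalization bounds of Chen et al. (2024) and Anonymous (n.d.) control stationarity, and take $\gamma$ at most of order one over the number of iterations. Theorem 2 controls the model itself, and applies when the weights move fast enough to avoid conflicts. Its constants, however, are not explicit and depend on the instance.

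## 6 CONNECTION BETWEEN REGULARITY AND ERROR AMPLIFICATION

With static weights and Lipschitz gradients, Grönwall's inequality gives a zeroth-order bias of $O(v)$ on bounded time intervals. Dynamic weights can be far worse, even for two nearly isotropic quadratics.

**Theorem 3** (The quadratic case). *Let $k\ge1$, $d=2k+1$ and $\eta\in(0,1)$. There are two quadratics on $\mathbb R^d$ with $\|\nabla^2f_m-I\|\le\eta$, an initial point, and $c>0$ such that the following holds. For all small $v$, the trajectories $x$ of (5) and $x_v$ of (6) satisfy*

$$\|x_v(t)-x(t)\|\ge c\,v^{(3/5)^k}\qquad\text{for all }t\ge k+1.$$

*The same bound holds for their limits.*

Without analyticity, the bias need not vanish at all.

**Theorem 4** (The smooth strongly convex case). *For every $\eta\in(0,1)$ there are $f_1,f_2\in C^\infty(\mathbb R^2)$ with $\|\nabla^2f_m-I\|\le\eta$ everywhere and the following properties.*

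*(a) There are a nonempty open set $U$ and a nondegenerate segment $P$ of Pareto optimal points such that every point of $U$ starts a trajectory of (5) converging to any prescribed point of $P$.*

*(b) There are $x_0$ and $c>0$ as follows. First-order MGDA, $x_{k+1}=x_k-\alpha s(x_k)$, converges to $0$ for every $\alpha\in(0,1]$. For every small $v>0$, every trajectory of (6) from $x_0$ converges to a point of norm at least $c$.*

**Remark 5.** Part (a) shows that random initialization does not restore uniqueness. Both examples are built to pass through points where the two gradients coincide. They are worst-case statements, and we make no claim that typical instances behave this way.

## 7 CONCLUSION

For analytic objectives, the MGDA flow has unique, piecewise analytic trajectories, and zeroth-order errors are amplified at most polynomially on bounded time intervals. The exponent can deteriorate exponentially with the dimension. For smooth strongly convex objectives, uniqueness can fail, and arbitrarily small errors can change the selected trade-off. We have not obtained an explicit lower bound on the exponent in Theorem 1, or a rate for the limit point in Corollary 1.

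## REFERENCES

Anonymous. From conflicts to convergence: A zeroth-order method for multi-objective learning. Manuscript under double-blind review, n.d.

H. Attouch and X. Goudou. A continuous gradient-like dynamical approach to Pareto-optimization in Hilbert spaces. *Set-Valued and Variational Analysis*, 22, 2014.

H. Attouch, G. Garrigos, and X. Goudou. A dynamic gradient approach to Pareto optimization with nonsmooth convex objective functions. *Journal of Mathematical Analysis and Applications*, 422, 2015.

P. Ballard. The dynamics of discrete mechanical systems with perfect unilateral constraints. *Archive for Rational Mechanics and Analysis*, 154, 2000.

L. Chen, H. Fernando, Y. Ying, and T. Chen. Three-way trade-off in multi-objective learning: Optimization, generalization and conflict-avoidance. *Advances in Neural Information Processing Systems*, 36, 2024. arXiv:2305.20057.

J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 350, 2012.

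H. Fernando, H. Shen, M. Liu, S. Chaudhury, K. Murugesan, and T. Chen. Mitigating gradient bias in multi-objective learning: A provably convergent approach. *ICLR*, 2023.

J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research*, 51, 2000.

P.-F. Hsieh and Y. Sibuya. *Basic Theory of Ordinary Differential Equations*. Springer, 1999.

C. Huang and L. Chen. Regularity-aware stochastic MGDA with adaptive per-iterate conflict-avoidant update. arXiv:2607.15412, 2026.

S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS lecture notes, 1965.

Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17, 2017.

D. Percivale. Uniqueness in the elastic bounce problem. *Journal of Differential Equations*, 56, 1985.

M. Schatzman. A class of nonlinear differential equations of second order in time. *Nonlinear Analysis*, 2, 1978.

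B. F. Svaiter. The multiobjective steepest descent direction is not Lipschitz continuous, but is Hölder continuous. *Operations Research Letters*, 46, 2018.

## A PROOF OF LEMMA 2

We use the following classical theorem (Hsieh & Sibuya, 1999, Chapter V).

**Briot–Bouquet theorem.** *If $\Phi$ is analytic near $(0,0)$, every formal power series solution of the system $t\xi'=\Phi(t,\xi)$ with $\xi(0)=0$ converges near $0$.*

Order the field $\mathbb K=\mathbb R((t))$ of formal Laurent series by the sign of the lowest coefficient. In this appendix, $O(t^k)$ means order at least $k$. Points of the simplex over $\mathbb K$ have entries in $\mathbb R[[t]]$.

A convex quadratic with coefficients in $\mathbb K$ has a minimizer on this simplex satisfying the KKT conditions. Indeed, it has one over the real closure of $\mathbb K$, by Tarski's transfer principle. For a fixed support the KKT conditions are linear equalities and inequalities. By Fourier–Motzkin elimination, they are then solvable over $\mathbb K$.

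**Step 1: approximate solutions.** We construct $p_k\in x_0+t\mathbb R[[t]]^d$ and weights $\lambda_k$ with $p_{k+1}-p_k=O(t^{k+1})$ and

$$p_k'+\nabla F(p_k)\lambda_k=O(t^k),\qquad \max_m\varphi_m(p_k)-\langle\lambda_k,\varphi(p_k)\rangle=O(t^{2k}).\tag{7}$$

Start with $p_0=x_0$ and any $\lambda_0$. Given $p_k$, let $\lambda_{k+1}$ minimize

$$E(\lambda)=\frac{t}{2(k+1)}\|p_k'+\nabla F(p_k)\lambda\|^2+\Big(\max_m\varphi_m(p_k)-\langle\lambda,\varphi(p_k)\rangle\Big).$$

Put $\rho=p_k'+\nabla F(p_k)\lambda_{k+1}$. Both summands of $E$ are nonnegative and $E(\lambda_k)=O(t^{2k})$, so $t\|\rho\|^2=O(t^{2k})$. The order of $\|\rho\|^2$ is twice that of $\rho$, so $\rho=O(t^k)$. Set

$$\delta=-\frac{t\rho}{k+1}=O(t^{k+1}),\qquad p_{k+1}=p_k+\delta.$$

By the KKT conditions, $\lambda_{k+1}$ is supported on the maximizers of

$$\varphi_m(p_k)+\langle\nabla f_m(p_k),\delta\rangle=\varphi_m(p_{k+1})+O(t^{2k+2}).$$

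This gives the second part of (7) for $k+1$. For the first part,

$$p_{k+1}'+\nabla F(p_{k+1})\lambda_{k+1}=\delta'-\frac{k+1}t\delta+O(t^{k+1})=O(t^{k+1}),$$

because the terms of order $k$ cancel.

**Step 2: a formal solution.** Let $p$ be the $t$-adic limit of the $p_k$, and let $I$ be the set of maximizers of $\varphi_m(p)$ in $\mathbb K$. For $m\notin I$, the gap $\max_j\varphi_j(p)-\varphi_m(p)$ has finite order, so (7) forces $\lambda_{k,m}\to0$. Hence $-p'$ is a limit of points of $\operatorname{conv}_{\mathbb K}\{\nabla f_m(p):m\in I\}$.

This polytope is defined by finitely many weak linear inequalities, so it is closed. Carathéodory's theorem now gives $J\subseteq I$ and weights $\lambda$ supported on $J$ with $p'=-\nabla F(p)\lambda$, where the vectors $\nabla f_m(p)$, $m\in J$, are affinely independent over $\mathbb K$.

**Step 3: convergence.** If $|J|=1$, then $p$ solves an analytic ODE and converges. Otherwise fix $m_0\in J$, and put

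$$f=f_{m_0},\qquad h=(\varphi_m-\varphi_{m_0})_{m\in J\setminus\{m_0\}},\qquad W=\nabla h.$$

With $\omega=(\lambda_m)_{m\in J\setminus\{m_0\}}$, we have

$$p'=-\nabla f(p)-W(p)\omega,\qquad h(p)=0.\tag{8}$$

Let $D=\det(W^\top W)$. By affine independence, $D(p)$ has finite order, say $q-1$. Let $\bar p$ be the Taylor polynomial of $p$ of degree $2q$, and write $p=\bar p+t^q\xi$, so that $\xi(0)=0$. Below, $A_1,A_2,\dots$ denote convergent power series in $(t,\xi)$.

Differentiating $h(p)=0$ gives $W(p)^\top p'=0$. Hence $\omega=N(p)/D(p)$, where $N=-\operatorname{adj}(W^\top W)W^\top\nabla f$ is analytic. Since $\omega$ is a power series, $N(p)=O(t^{q-1})$. Thus $N(\bar p+t^q\xi)$ and $D(\bar p+t^q\xi)$, as functions of $(t,\xi)$, are divisible by $t^{q-1}$, and the second quotient is nonzero at the origin. Therefore $\omega=A_1(t,\xi)$.

Put $\bar W=W(\bar p(t))$ and $\Pi=\bar W(\bar W^\top\bar W)^{-1}\bar W^\top$. The projector $\Pi$ is meromorphic at $0$ and bounded for small real $t\ne0$, so it is analytic. Since $(I-\Pi)\bar W=0$, the first equation of (8) gives

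$$(I-\Pi)(t^q\xi)'=-(I-\Pi)\big(\bar p'+\nabla f(\bar p)\big)+t^qA_2(t,\xi).$$

The left side is $O(t^q)$. So the first term on the right, an analytic function of $t$ alone, is also $O(t^q)$. Dividing by $t^q$ yields

$$(I-\Pi)(\xi'+q\xi/t)=A_3(t,\xi).\tag{9}$$

Next, $h(\bar p)=O(t^{2q})$. Taylor expansion of $h(\bar p+t^q\xi)=0$ therefore gives $\bar W^\top\xi=t^qA_4(t,\xi)$. The matrix $(\bar W^\top\bar W)^{-1}$ has a pole of order at most $q-1$, so $\Pi\xi=tA_5(t,\xi)$. Differentiating this identity and adding (9), we obtain

$$(I-t\,\partial_\xi A_5)\,t\xi'=-q(I-\Pi)\xi+tA_6(t,\xi).$$

The matrix on the left is invertible near the origin. By the Briot–Bouquet theorem, $\xi$ converges, and hence so do $p$ and $\lambda$. The formal inequalities then hold for small $t\geq 0$. Set $x=p$.

**Step 4: $x$ solves (5).** Let $\psi(t)=\varphi_{m_0}(x(t))$ for some $m_0\in J$. Each function $\psi-\varphi_m(x)$ is analytic, vanishes at $0$, and is nonnegative to the right of $0$. It is therefore nondecreasing there. Thus $\langle\nabla f_m(x),x'\rangle\le\psi'$, with equality on $J$. Averaging with $\lambda$ gives

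$$\psi'=-\|x'\|^2.\tag{10}$$

So $-x'$ satisfies (2) and equals $s(x)$. ∎

## B PROOF OF THEOREM 1

We use one further classical result (Łojasiewicz, 1965).

**Curve selection.** *If $a$ lies in the closure of a semianalytic set $E$, there is an analytic arc $c$ with $c(0)=a$ and $c(u)\in E$ for small $u>0$.*

The sets below are preimages of semialgebraic sets under analytic maps, because $G\mapsto\|s[G]\|^2$ is semialgebraic. They are therefore semianalytic. If a coordinate $t$ is positive on the arc and vanishes at its endpoint, the arc can be written as a convergent Puiseux series in $t$. Such a series can be differentiated termwise.

All perturbed curves lie in a fixed compact set. It therefore suffices to prove the estimates for small $e>0$.

### B.1 THE ACTION

Let $x,\lambda,\psi$ be as in Appendix A. Write $\delta=y-x(t)$, and define

$$\zeta_m(t,y)=\varphi_m(y)-\psi(t)+\langle x'(t),\delta\rangle,$$

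$$\mathcal L(t,y,p)=\tfrac12\|p-x'\|^2+\max_m\big\{\partial_t\zeta_m+\langle\nabla_y\zeta_m,p\rangle\big\}.$$

By (10), $\partial_t\zeta_m=\langle x'',\delta\rangle$. Hence

$$\mathcal L=\tfrac12\|p\|^2+\max_m\langle\nabla f_m(y),p\rangle+\tfrac12\|x'\|^2+\langle x'',\delta\rangle .$$

By (3), the CA direction $p=-s(y)$ minimizes $\mathcal L$, with value

$$H(t,y)=\tfrac12\|x'\|^2-\tfrac12\|s(y)\|^2+\langle x'',\delta\rangle.$$

In particular $H(t,x(t))=0$. Along a $B$-Lipschitz curve $y(t)$, with primes denoting total derivatives, almost everywhere

$$\tfrac12\|\delta'\|^2+\max_m\zeta_m'=\mathcal L(t,y,y')\le H+C\|y'+s(y)\|.\tag{11}$$

Taylor's theorem and the properties of $\lambda$ give two more facts:

$$\sum_m\lambda_m\zeta_m(t,y)\ge-C\|\delta\|^2,\tag{12}$$

$$\langle\nabla_y\zeta_m(t,y),\delta\rangle=\zeta_m(t,y)-\zeta_m(t,x(t))+O(\|\delta\|^2).\tag{13}$$

### B.2 LEAVING A POINT

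Fix $K>B+1+\sup\|x'\|$. On the region $t>0$, $\|\delta\|\le Kt$, define

$$V(t,y)=\frac{\|\delta\|^2}{2t}+\max_m\zeta_m(t,y).$$

Since $\zeta_m(t,x(t))\le0$, (12) shows that for small $t$

$$\|\delta\|^2/(4t)\le V\le Ct.\tag{14}$$

**Lemma 3.** *Let $y(t)$ be a Puiseux arc in this region with $\delta\ne0$, and write $V\sim V_0t^a$ with $V_0>0$. Then $\limsup_{t\to0}tH/V\le a/2-1/3$.*

*Proof.* The arc need not be a trajectory. We use its tangent to build a test velocity.

By (14), $a\ge1$. Put $\beta=(a+1)/2\le a$. Again by (14), $\delta=\delta_0t^\beta+o(t^\beta)$ with $\|\delta_0\|^2\le4V_0$, where $\delta_0$ may vanish. Let $\kappa=\beta-1/8$, and insert $p=y'-\kappa\delta/t$ into $\mathcal L$:

$$H\le\tfrac12\|\delta'-\kappa\delta/t\|^2+\max_mE_m,\qquad E_m:=\zeta_m'-\frac\kappa t\langle\nabla_y\zeta_m,\delta\rangle.$$

The first term is at most $(V_0/32+o(1))t^{a-1}$. By (13),

$$E_m\le\zeta_m'-\kappa\zeta_m/t+O(t^a).\tag{15}$$

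Because $\zeta_m\le V$, one of three cases holds for each $m$.

1. $\zeta_m=c_mt^a+o(t^a)$ with $c_m\le V_0$. Then (15) gives $E_m\le((a-\kappa)V_0+o(1))t^{a-1}$.
2. $\zeta_m\sim-ct^b$ with $c>0$ and $\beta\le b<a$. Since $b>\kappa$, (15) gives $E_m<0$ for small $t$.
3. $\zeta_m\sim-ct^b$ with $c>0$ and $0<b<\beta$. Then $E_m=\zeta_m'+O(t^{\beta-1})<0$ for small $t$.

Thus $\limsup tH/V\le a-\kappa+1/32=a/2-11/32$. ∎

**Lemma 4.** *There are $N,T_0>0$, and $T_k>0$ for each integer $k\ge1$, such that in the region above*

$$H\le NV/t\quad(t\le T_0),\qquad H\le(k-\tfrac14)V/t+Nt^{2k-1}\quad(t\le T_k).\tag{16}$$

*Proof.* If $\delta=0$, then $H=V=0$. Suppose the first bound fails for all $N,T_0$. Then $(0,x_0,0)$ lies in the closure of

$$\{(t,y,\epsilon):t>0,\ \epsilon>0,\ 0<\|\delta\|\le Kt,\ \epsilon tH>V\}.$$

Curve selection gives an arc on which $tH/V\to\infty$. This contradicts Lemma 3, since every such arc has a finite exponent $a$.

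For the second bound, the first suffices where $V<t^{2k}$. Suppose points with $V\ge t^{2k}$ and $tH>(k-\frac14)V$ accumulate at $t=0$. Curve selection gives an arc of such points, and this arc has $a\le2k$. This again contradicts Lemma 3. ∎

Now let $y$ be $B$-Lipschitz on $[0,T_0]$, with initial error plus integrated defect at most $e$. For $t\ge e$ we have $\|\delta\|\le Kt$, and Cauchy–Schwarz gives

$$\frac{\|\delta(t)\|^2}{2t}\le\frac12\int_0^t\|\delta'\|^2+Ce.$$

Also $\zeta_m(0,y(0))=O(e)$, and $H$ is bounded. Integrating (11) therefore yields

$$V(t,y(t))\le Q(t):=Ce+\int_e^tH_+\qquad(e\le t\le T_0).$$

We improve the order of $Q$ by repeated doubling. At $t_1=e$ we have $Q(t_1)\le Ct_1$. Suppose that $Q(t_k)\le Ct_k^k$. The second bound of (16) gives $Q'\le(k-\frac14)Q/t+Nt^{2k-1}$, so

$$Q(t)\le Ct_k^{1/4}t^{k-1/4}+Nt^{2k}\qquad(t_k\le t\le T_k).$$

At $t_{2k}:=t_k^{1/(4k+1)}$ this reads $Q(t_{2k})\le Ct_{2k}^{2k}$.

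Stop at the first power of two with $k\ge N+1$. Only finitely many steps occur, and each $t_k$ is a fixed positive power of $e$. So every step is valid for small $e$. The first bound of (16) now gives $Q'\le NQ/t$, and hence

$$Q(T_0)\le Q(t_k)(T_0/t_k)^N\le Ct_k.$$

Since $Q$ is nondecreasing, and $\|\delta\|\le Ke$ on $[0,e]$, (14) yields

$$\max_{0\le t\le T_0}\|\delta(t)\|\le Ce^{\theta}\quad\text{for some }\theta>0.\tag{17}$$

**Parts (a) and (b).** If $y$ is an exact trajectory from $x_0$, let $e\to0$ in (17). Then $y$ equals the analytic trajectory on an initial interval. Applying this at the end of any maximal interval of agreement proves forward uniqueness.

Since $s[-G]=-s[G]$, the time reversal of a trajectory for $F$ is a trajectory for $-F$. We have not used convexity, so the same conclusions hold backward in time. Every trajectory is therefore analytic on a closed interval on each side of each time. Compactness gives (b).

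### B.3 APPROACHING A POINT

Part (c) also requires a forward estimate on an interval that *ends* at a given time. Call that time $0$, put $\varphi_m=f_m-f_m(x(0))$, and write $\tau=-t>0$.

Apply Lemma 2 to $-F$ and use (a). For small $\tau$, the maps $x$, $\lambda$ and $\psi(t):=\min_m\varphi_m(x(t))$ are analytic up to $t=0$. The weights are supported on $I=\{m:\varphi_m(x)\equiv\psi\}$. With this $\psi$, formulas (10)–(13) remain valid. By analyticity, there is an integer $j\ge0$ with

$$(\varphi_m(x)-\psi)'\le-c\tau^j\qquad(m\notin I).\tag{18}$$

Define $\tilde V=\|\delta\|^2/\tau+\max_{m\in I}\zeta_m$. By (12), $\tilde V\ge\|\delta\|^2/(2\tau)$ for small $\tau$. We claim that, for some $N$,

$$H\le N\tilde V/\tau\quad\text{whenever }\tau\text{ is small and }\|\delta\|\le\tau^{j+2}.\tag{19}$$

As in Lemma 4, it suffices to bound $\tau H/\tilde V$ above along each Puiseux arc with $\delta\neq 0$. Choose $\kappa>0$ larger than the order $b_m$ of every nonzero $\zeta_m$ on the arc. Use the test velocity $p=y'+\kappa\delta/\tau$, where primes still denote derivatives in $t$. The terms of $\mathcal L$ are bounded as follows.

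- The quadratic term is $O(\|\delta\|^2/\tau^2)=O(\tilde V/\tau)$.
- For $m\notin I$, the entry of the maximum differs from the left side of (18) by $O(\tau^{j+1})$, so it is negative.
- For $m\in I$, (13) shows that the entry is $(\kappa-b_m+o(1))\zeta_m/\tau+O(\|\delta\|^2/\tau)$. The first term is absent if $\zeta_m\equiv0$. Since $\zeta_m\le\tilde V$, the entry is at most $O(\tilde V/\tau)$.

This proves (19).

Fix $t_0<0$ close to $0$. Let $y$ be $B$-Lipschitz, with error at $t_0$ plus integrated defect at most $e$. Put

$$Z(t)=\frac{\|\delta\|^2}\tau+\max_{m\in I}\zeta_m(t_0,y(t_0))+\int_{t_0}^t\max_m\zeta_m'.$$

Then $Z\ge\tilde V$ and $Z(t_0)\le Ce$. We have $2\langle\delta,\delta'\rangle/\tau-\frac12\|\delta'\|^2\le2\|\delta\|^2/\tau^2$. So, as long as $\|\delta\|\le\tau^{j+2}$, (11) and (19) give

$$Z'\le\frac{3\|\delta\|^2}{\tau^2}+H+C\|y'+s(y)\|\le\frac{N+6}\tau Z+C\|y'+s(y)\|.$$

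Integrating $(\tau^{N+6}Z)'$ yields $\|\delta\|^2\le C_1e\tau^{-N-5}$. By continuity, the condition $\|\delta\|\le\tau^{j+2}$ persists until $\tau$ falls to

$$\tau_*=(2C_1e)^{1/(N+2j+9)}.$$

On the remaining interval, of length $\tau_*$, both curves are Lipschitz. Altogether,

$$\max_{t_0\le t\le0}\|\delta(t)\|\le C\tau_*.\tag{20}$$

**Part (c).** Let $T^*$ be the supremum of the times $t\le T$ for which the estimate holds on $[0,t]$ with some $C,\theta$. By (17), $T^*>0$. Hölder estimates compose, so (20) extends the estimate to $[0,T^*]$. If $T^*<T$, then (17) extends it further, a contradiction. ∎

## C PROOFS OF LEMMA 1, THEOREM 2 AND COROLLARY 1

**Lemma 1.** Put $q_k(\lambda)=\frac12\|G(x_k)\lambda\|^2$. Split the iterations into blocks of length $b=\lceil(\alpha\gamma)^{-1/2}\rceil$. Within a block, let $\bar\lambda$ minimize $q_k$ at the block's first index. Nonexpansiveness of the projection, independence of $z_1,z_2$, and convexity of $q_k$ give

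$$\mathbb E\|\lambda_{k+1}-\bar\lambda\|^2\le\mathbb E\|\lambda_k-\bar\lambda\|^2-2\gamma\,\mathbb E[q_k(\lambda_k)-q_k(\bar\lambda)]+C\gamma(\gamma+\varepsilon).$$

The model moves by $O(\alpha b)$ within a block, so $q_k(\bar\lambda)\le\min q_k+C\alpha b$. By (2),

$$\|G(x_k)\lambda_k-s[G(x_k)]\|^2\le2\big(q_k(\lambda_k)-\min q_k\big).$$

Summing over the at most $T/(\alpha b)+1$ blocks gives

$$\alpha\sum_{k<\lfloor T/\alpha\rfloor}\mathbb E\|G(x_k)\lambda_k-s[G(x_k)]\|^2\le C\big(\sqrt{\alpha/\gamma}+\gamma+\varepsilon\big).$$

The update direction $\hat\nabla F_{z_3}(x_k)\lambda_{k+1}$ equals $G(x_k)\lambda_k+O(\gamma+\varepsilon)$ plus a bounded martingale difference. By Doob's inequality, the martingale contributes $O(\sqrt\alpha)$ to $\mathbb E\nu$. Cauchy–Schwarz and $\alpha\le\gamma$ finish the proof. ∎

**Theorem 2.** Apply Lemma 1 with $G$ equal to the population gradient matrix, and with $\varepsilon$ the largest column error on $\mathcal B$. Hoeffding's inequality on a $1/n$-net of $\mathcal B$ gives

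$$\mathbb E\varepsilon\le C\big(v+\sqrt{\log(n+1)/n}\big).$$

Define $y(t)=x_0-\int_0^ts(x_{\lfloor u/\alpha\rfloor})\,du$. Its Lipschitz constant is bounded deterministically, and $\|y(t)-x_{\lfloor t/\alpha\rfloor}\|\le\nu+C\alpha$. By (4), $\|y'+s(y)\|\le C(\nu+\alpha)^{1/2}$. Apply Theorem 1(c) and Jensen's inequality, and decrease $\theta$. ∎

**Corollary 1.** Proposition 1 gives convergence, and the displayed limit then follows from Theorem 2. For a second trajectory $\tilde x$, Proposition 1 also gives

$$\|x_\infty-\tilde x_\infty\|\le\|x(T)-\tilde x(T)\|+\tfrac2\mu\big(\|s(x(T))\|+\|s(\tilde x(T))\|\big).$$

Let $\tilde x(0)\to x_0$ using Theorem 1(c), and then let $T\to\infty$. ∎

## D PROOF OF THEOREM 3

**Construction.** Choose distinct $a_1,\dots,a_{2k}\in[1,1+\eta/2]$. By counting linear conditions, there is a nonzero function

$$r_0(t)=b_0+\sum_{i=1}^{2k}b_ie^{-a_it}$$

that vanishes together with its derivative at $t=1,\dots,k$. By Rolle's theorem, a nonzero combination of $N$ distinct real exponentials has at most $N-1$ real zeros, counted with multiplicity. So these zeros are exactly double, there are no others, and $b_0\ne0$. Scale so that $b_0>0$ and $b=(b_1,\dots,b_{2k})$ has norm at most $\eta/2$. Then $r_0\ge0$.

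Write points as $x=(-y,w)\in\mathbb R\times\mathbb R^{2k}$. Put $A=\operatorname{diag}(a_i)$, $r=b_0+\langle b,w\rangle$ and $u=yr$, and define

$$f_1=\tfrac12y^2+\tfrac12\langle w,Aw\rangle,\qquad f_2=f_1-u.$$

The Hessian bounds hold. Start from $y=0$, $w=\mathbf 1$. On $\{y=0\}$ we have $s=\nabla f_1$. So the exact trajectory is $y=0$, $w=e^{-At}\mathbf 1$, and along it $r=r_0(t)$.

In the coordinates $(y,w)$, the estimated gradients are

$$g=\big(y-\tfrac v2,\ A(w+\tfrac v2\mathbf 1)\big)\quad\text{and}\quad g-\nabla u,\qquad\nabla u=(r,yb).$$

These are gradients of strongly convex quadratics, so Theorem 1 and Proposition 1 apply to (6) as well. That flow reads

$$y'=-y+\tfrac v2+\sigma r,\qquad w'=-A(w+\tfrac v2\mathbf 1)+\sigma yb,\tag{21}$$

where $\sigma\in[0,1]$ minimizes $\|g-\sigma\nabla u\|$. Put $\pi=\langle b,A(w+\frac v2\mathbf 1)\rangle$. Since $u'=-\langle\nabla u,g\rangle+\sigma\|\nabla u\|^2$, optimality of $\sigma$ allows $u'<0$ only when $\sigma=1$. Hence

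$$u'<0\quad\Longrightarrow\quad r^2\le r(y-\tfrac v2)+y\pi.\tag{22}$$

**Errors persist.** Let $Y(t)=\max_{[0,t]}|y|$. Theorem 1(c) on bounded intervals and Proposition 1 for the tails show that $\sup_tY(t)\to0$ as $v\to0$. From (21), for all $t$,

$$|r-r_0|+|\pi+r_0'|\le C(v+Y(t)).\tag{23}$$

On $[0,\frac12]$ we have $r>0$ for small $v$, so $y\ge0$ there and $y(\frac12)\ge cv$. Thus $v\le CY(t)$ for $t\ge\frac12$.

Fix $t\in[\frac12,k+1]$. On $[0,t]$, (23) gives $r\ge r_0-CY(t)$. The zeros of $r_0$ are double, so $r$ is negative only on a set of length $O(\sqrt{Y(t)})$. Hence $\int_0^tr_-\le CY(t)^{3/2}$. By (21), for $t'\le t''\le t$,

$$y(t'')\ge e^{-(t''-t')}y(t')-CY(t)^{3/2}.$$

Taking $t'=0$ shows that, for small $v$, the maximum $Y(t)$ is attained at a positive value of $y$. Taking $t'$ to be that time and $t''=t$ gives

$$y(t)\ge cY(t)\qquad(\tfrac12\le t\le k+1).\tag{24}$$

**Each zero amplifies the error.** Fix $i\in\{1,\dots,k\}$ and put $\rho=Y(i-\frac12)^{1/5}$. We claim that $Y(i)\ge c\rho^3$. We may assume $Y(i)\le\rho^3$. For $\tau=i-t\in[\rho,\frac12]$, (23) then gives

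$$c\tau^2\le r\le C\tau^2,\qquad|\pi|\le C\tau.$$

If $u'<0$ somewhere on this interval, (22) gives $c\tau^4\le C\tau y$, and so $y\ge c\rho^3$. Otherwise $u$ is nondecreasing on the interval, and (24) gives

$$C\rho^2\,y(i-\rho)\ge u(i-\rho)\ge u(i-\tfrac12)\ge c\rho^5.$$

The claim follows in both cases. Therefore $Y(i+\frac12)\ge cY(i-\frac12)^{3/5}$. Iterating and using (24), we obtain $y(k+1)\ge cv^{(3/5)^k}$.

For $t\ge k+1$, the function $r$ is bounded above and away from zero, while $y$ is uniformly small. So (22) excludes $u'<0$, and $y(t)\ge c\,u(k+1)\ge cv^{(3/5)^k}$. The exact trajectory has $y=0$. ∎

## E PROOF OF THEOREM 4

**Construction.** Choose $r\in C^\infty(\mathbb R)$ that is positive except at $w=2$, is constant on $(-\infty,5/4]$ and on $[4,\infty)$, and satisfies

$$w\,r(w)=c_0\exp\Big(-\frac1{|w-2|}+\sin\frac1{(w-2)^2}\Big)\qquad(0<|w-2|\le\tfrac12).$$

All derivatives of $r$ vanish at $2$. Let $\chi\in C_c^\infty(\mathbb R)$ satisfy $\chi(y)=y$ on $[-2,2]$. With $x=(-y,w)$, define

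$$f_1=\tfrac12(y^2+w^2),\qquad f_2=f_1-\chi(y)r(w).$$

Scale $r$ down so that the Hessian bound holds and $r,|r'|\le\frac12$. We work in the coordinates $(y,w)$.

**Part (a).** For $w>0$ and $w\ne2$, put $\ell=(wr)'/(wr)$. For $|y|\le1$, the flow (5) is

$$y'=-y+\sigma r,\qquad w'=-w+\sigma yr',\qquad\sigma=\operatorname{clip}_{[0,1]}\frac{ywr\ell}{r^2+y^2r'^2},$$

where $r'=dr/dw$. At $w=2$ the field is $-(y,w)$. In particular, $w'\le-w/2$ throughout.

Consider the region $w|y\ell|\le r$, where the fraction is at most one. If $y\ell\le0$, then $\sigma=0$ and $y/w$ has zero derivative along the field. If $y\ell>0$, then $\sigma$ equals the fraction and $yr$ has zero derivative. Hence the field is tangent to the graphs

$$y_a^+(w)=aw\exp\Big(-\int_1^w\ell_+\Big)\quad(0<w<2),$$

$$y_a^-(w)=-aw\exp\Big(-\int_w^3\ell_-\Big)\quad(2<w\le3),$$

provided that they lie in this region.

Put $\tau=|w-2|$. Each period of the sine contributes $2$ to its positive variation and $2$ to its negative variation. The term $1/\tau$ reduces either total by at most $1/\tau$. So both integrals are at least $c\tau^{-2}-C$ near $w=2$. On the other hand,

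$$|\ell|\le C\tau^{-3},\qquad r\ge ce^{-1/\tau}.$$

For $w\le1$ we have $\ell=1/w$ and $y_a^+=a$. It follows that there is $a_0\in(0,r(1)]$ such that, for $0\le a\le a_0$, both graphs satisfy $|y|\le1$ and $w|y\ell|\le r$. Both reach $(0,2)$ with $dy/dw\to0$.

For any $a,a'\in[0,a_0]$, join $y_a^-$ to $y_{a'}^+$. The result is a $C^1$ graph tangent to a nonvanishing continuous field, so it can be parametrized as a trajectory. This trajectory converges to the Pareto optimal point $(a',0)$. Take

$$U=\{(y_a^-(w),w):0<a<a_0,\ 2<w<3\},\qquad P=[0,a_0]\times\{0\}.$$

**Part (b).** Start at $(0,2)$. On $\{y=0\}$ we have $s=\nabla f_1$, so first-order MGDA gives $x_k=(0,2(1-\alpha)^k)\to0$.

Put $r_v=(r(w+v)-r(w))/v=r'+O(v)$. The flow (6) is

$$y'=-y+\tfrac v2+\hat\sigma r,\qquad w'=-w-\tfrac v2+\hat\sigma yr_v,$$

$$\hat\sigma=\operatorname{clip}_{[0,1]}\frac{r(y-\frac v2)+yr_v(w+\frac v2)}{r^2+y^2r_v^2}.$$

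The value of $\hat\sigma$ is immaterial where the denominator vanishes. Every trajectory satisfies $\frac v2(1-e^{-t})\le y\le1$, and $-3\le w'\le-\frac12$ while $1\le w\le2$.

Let $\tau_v=(\log(1/v))^{-2/3}$. When $w=2-\tau_v$, we have

$$y\ge cv\tau_v,\qquad y_{a_0}^+(w)\le C\exp\big(-c(\log(1/v))^{4/3}\big).$$

So $\Xi:=\log(y/y_{a_0}^+(w))$ is positive at that moment, for small $v$.

Now consider a point with $1\le w\le2-\tau_v$ and $\Xi\le0$. It lies on one of the graphs $y_a^+$, so the derivative of $\Xi$ along the exact field is zero. Let $\tilde\sigma$ be $\hat\sigma$ with the term $-rv/2$ deleted from the numerator. Then

$$0\le\tilde\sigma-\hat\sigma\le\frac v{2r},\qquad|\tilde\sigma-\sigma|\le\frac{Cyv}{r^4}.$$

The first bound gives $\frac v2+\hat\sigma r\ge\tilde\sigma r$. Along (6), therefore,

$$y'\ge-y+\sigma r-Cyv/r^4,\qquad w'=-w+\sigma yr'+O(v/r^4).$$

In this range of $w$, both $1/r$ and $|\ell|$ are at most $v^{-o(1)}$. Hence

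$$\Xi'\ge-Cv(1+|\ell|)/r^4\ge-\sqrt v.$$

The trajectory reaches $w=1$ within time $2$, and at that moment $y\ge a_0e^{-2\sqrt v}\ge a_0/2$.

From then on, $r=r(1)$ and $r_v=0$. Thus $w\to-v/2$, and $y$ converges to its nearest point in $[\frac v2,r(1)+\frac v2]$. Since $a_0\le r(1)$, this limit is at least $a_0/2$. ∎
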